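\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Bb}{\mathbb B}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\weak}{\rightsquigarrow}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{The limit laws attainable by self-normalization, with applications to relevant hypotheses in functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
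\maketitle

\begin{abstract}
Self-normalized tests require only an invariance principle. However, they are constructed one problem at a time, they lose power, and for several hypotheses about functional time series the natural statistic is not pivotal. We determine all limit laws that can be obtained from the invariance principle alone. The data lie in a separable Banach space and have a non-zero long-run covariance operator, and the statistic of interest is asymptotically independent of their CUSUM process. For every $\eps>0$, each almost surely continuous $p$-value that is exact for known long-run covariance has a self-normalized version that is again asymptotically exact and agrees with it, in the limit, with probability at least $1-\eps$. The long-run covariance itself can be recovered in the same sense, although this is impossible for $\eps=0$. The general result is an existence theorem. For a scalar long-run standard deviation we give an explicit normalizer. With probability at least $1-\eps-o(1)$ its relative error is at most $(2+o(1))\rho^{1/2}(\log\log 1/\rho)^{1/4}$, where $\rho$ is the unknown $L^2$-accuracy of the invariance principle. Over all triangular arrays the constant $2$ cannot be improved. The results are applied to relevant hypotheses for a mean function and for the largest of a known number of changes.
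\end{abstract}

\section{Introduction}\label{sec1}

Inference for the mean function $\mu$ of a functional time series is governed by its long-run covariance operator $C$ [see Horv\'ath and Kokoszka (2012)]. This is true for the classical hypothesis $\mu=0$ and also for the \emph{relevant hypotheses}
\begin{equation}\label{rel}
H_0:\|\mu\|^2\le\Delta\quad\text{versus}\quad H_1:\|\mu\|^2>\Delta .
\end{equation}
If $C$ were known, good tests would usually be easy to find. We call them \emph{oracle} procedures. Kernel estimators of $C$ imitate the oracle [see Horv\'ath et al.\ (2013)], but their bandwidth has to suit the unknown dependence. Self-normalization, developed by Kiefer et al.\ (2000), Lobato (2001) and Shao (2010), applies one fixed functional to the partial sum process. It is therefore valid whenever this process satisfies an invariance principle.

Dette et al.\ (2020) found such a functional for \eqref{rel} with $\Delta>0$. Their work also shows where the method runs into difficulties. For $\Delta=0$ the limit of their statistic depends on $C$ (their Remark 2.1). For the largest of several changes the joint limit of their statistics is not pivotal, and they leave this problem open (their Remark 3.2). Later authors overcome particular obstacles by particular devices. For example, Zhang and Shao (2026) split the sample, Bastian (2026) smooths the supremum norm, and Heinrichs and Mies (2026) design change point tests for non-stationary errors. Where the limit has a suitable symmetry, one can also use $t$-tests or randomization tests with a fixed number of blocks [see Ibragimov and M\"uller (2010) and Canay et al.\ (2017)].

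These references do not say what self-normalization can achieve in general. The closest work on this question is due to M\"uller (2007, 2011), whose framework we adopt: a procedure has to work for \emph{every} triangular array that satisfies the invariance principle. M\"uller (2007) shows that no estimator of the long-run variance is consistent in this sense. M\"uller (2011) bounds the power of valid tests by that of the best test in the limit problem, and the bound is attained if this test is almost surely continuous. An oracle test does not have this property, because it must read $C$ off the quadratic variation of the path.

In this paper we characterize the attainable limit laws completely (Theorem \ref{main}). They are the laws of randomized oracle procedures that satisfy a continuity condition and a small ball condition. The second condition can always be met by an arbitrarily small contamination, and this has two consequences (Theorem \ref{transfer}). First, a fixed functional of the partial sum process returns, in the limit, the \emph{exact} operator $C$ with probability at least $1-\eps$. Second, every almost surely continuous oracle $p$-value that is uniform under the null hypothesis has a self-normalized version with an exactly uniform limit, and the two coincide with probability at least $1-\eps$. No symmetry of the testing problem, dimension reduction or sample splitting is needed.

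The proof of the characterization builds on the Bernoulli factory of Keane and O'Brien (1994), from whom we take the idea of peeling off a geometric series. Our small ball condition takes the place of their polynomial bounds and of those of Paes Leme and Schneider (2023). Verifying weakly open hypotheses by almost surely continuous tests is an idea of Genin and Kelly (2017). Our explicit estimators combine confidence sequences [see Darling and Robbins (1967)] with the comparison of scales in Lepski (1990) and Goldenshluger and Nemirovski (1997).

Section \ref{sec2} explains the basic idea and states the general results. Section \ref{sec3} gives an explicit normalizer with the best possible adaptive rate and constant. Section \ref{sec4} returns to the problems of Dette et al.\ (2020). All proofs are in Appendix \ref{app}. The results are asymptotic, and we make no claims about finite sample performance.

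\section{Self-normalization and the long-run covariance}\label{sec2}

Let $\Ec$ be a separable Banach space, and let $\Bc$ be the space of continuous functions $b:[0,1]\to\Ec$ with $b(0)=b(1)=0$, equipped with the supremum norm. For a sample $X_1,\dots,X_n$ in $\Ec$ let $S_n$ be the polygon with $S_n(j/n)=n^{-1}\sum_{i\le j}X_i$. The CUSUM process of the sample is
\begin{equation}\label{cusum}
b_n(\lambda)=\sqrt n\,\{S_n(\lambda)-\lambda S_n(1)\},\qquad \lambda\in[0,1].
\end{equation}
Let $\Cc$ be the set of covariance operators of non-zero centered Gaussian elements of $\Ec$, and let $Q_C$ be the law on $\Bc$ of the Brownian bridge with covariance $C$. We give $\Cc$ the topology of weak convergence of $Q_C$. It is a Polish space, because weak limits of centered Gaussian laws are centered Gaussian. The symbol $\weak$ denotes weak convergence.

\subsection{The basic idea}\label{sec21}

Suppose for the moment that $\Ec$ is a Hilbert space, and consider the realized covariances
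\[
R_j(b)=\sum_{i=1}^{2^j}\{b(i2^{-j})-b((i-1)2^{-j})\}^{\otimes2},\qquad j\ge1 .
\]
Under $Q_C$ they converge to $C$. Their limit is not a continuous functional, since a tiny perturbation of $b$ can change the fine scales at will. The remedy is to let the fine scales move the estimate only as far as the coarse scales permit. Let $\Pi_j$ be the projection onto the Hilbert--Schmidt ball with center $R_j(b)$ and radius $r_j=A2^{-j/4}\tr R_1(b)$, and put
\begin{equation}\label{Chat}
\hat C(b)=\lim_{m\to\infty}\Pi_1\circ\dots\circ\Pi_{m-1}(R_m(b)).
\end{equation}

\begin{prop}\label{basic}
Let $\Ec$ be a Hilbert space. The limit \eqref{Chat} exists and defines a continuous map from $\Bc$ to the Hilbert--Schmidt operators. For each $\eps>0$ there is a constant $A$, depending only on $\eps$, such that $Q_C(\hat C=C)\ge1-\eps$ for all $C\in\Cc$. In particular, $b_n\weak Q_C$ implies
\[
\liminf_{n\to\infty}\Prob\big(\|\hat C(b_n)-C\|_{HS}<\delta\big)\ge1-\eps\qquad\text{for every }\delta>0 .
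\]
\end{prop}

On the exceptional event the behaviour of $\hat C$ depends on $C$, so plugging it into an oracle test does not in general give a pivot. We show next that this behaviour can be prescribed as well.

\subsection{The attainable limit laws}\label{sec22}

Let $Y_n$ be a statistic with values in a Polish space $\Yc$, and put $\Xc=\Yc\times\Bc$. A model assigns to each parameter $\vartheta$ a law $\Lambda_\vartheta$ on $\Yc$ and an operator $C_\vartheta\in\Cc$. Our only assumption on the data is the invariance principle
\begin{equation}\label{IP}
(Y_n,b_n)\weak P_\vartheta:=\Lambda_\vartheta\otimes Q_{C_\vartheta}.
\end{equation}
The leading example is $Y_n=\sqrt n\,\bar X_n$, with $\vartheta=(h,C)$ and $\Lambda_\vartheta=\mathcal N(h,C)$.

Let $(\Ac,d)$ be a complete separable metric space. A sequence of measurable maps $T_n:\Xc\to\Ac$ is called \emph{universal}, with limit laws $(M_\vartheta)$, if $T_n(Z_n)\weak M_\vartheta$ for every $\vartheta$ and every sequence $Z_n\weak P_\vartheta$. In the leading example this covers every statistic that has the limit $M_\vartheta$ for all triangular arrays satisfying \eqref{IP}. Indeed, $(Y_n,b_n)$ determines the sample, and a statistic extends to $\Xc$ by polygonal interpolation.

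We call $T(Y_n,b_n)$ \emph{self-normalized} if $T$ is measurable, does not depend on $n$, and is $P_\vartheta$-almost surely continuous for every $\vartheta$. It need not be a ratio.

A randomized oracle procedure is a kernel $\Psi$ that assigns a law $\Psi_{y,C}$ on $\Ac$ to each point $(y,C)$ of a set $D\subset\Yc\times\Cc$. We say that $f:D\to[0,1]$ satisfies the \emph{small ball condition} if the following holds. Whenever $f(y_0,C_0)>0$, there are a constant $c>0$, an open neighbourhood $N$ of $y_0$ and an open set $U\subset\Bc$ with $Q_{C_0}(U)>0$, such that
\begin{equation}\label{SB}
f(y,C)\ge c\,Q_C(U)\qquad\text{for all }(y,C)\in D\text{ with }y\in N .
\end{equation}
We consider two conditions on the kernel.
\begin{itemize}
\item[(K1)] $D$ is a Borel set with $\Lambda_\vartheta\{y:(y,C_\vartheta)\in D\}=1$ for all $\vartheta$, and $(y,C)\mapsto\Psi_{y,C}$ is weakly continuous on $D$.
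\item[(K2)] For every open set $O\subset\Ac$, the function $(y,C)\mapsto\Psi_{y,C}(O)$ satisfies the small ball condition.
\end{itemize}

\begin{theorem}\label{main}
For a family $(M_\vartheta)$ of laws on $\Ac$ the following statements are equivalent.
\begin{itemize}
\item[(i)] $(M_\vartheta)$ is the family of limit laws of a universal sequence.
\item[(ii)] $(M_\vartheta)$ is the family of limit laws of a self-normalized statistic $T(Y_n,b_n)$.
\item[(iii)] $M_\vartheta=\int\Psi_{y,C_\vartheta}\,\Lambda_\vartheta(dy)$ for all $\vartheta$, where $\Psi$ satisfies (K1) and (K2).
\end{itemize}
Given $\Psi$ as in (iii), one can choose $T$ such that $T(y,\cdot)$ has the law $\Psi_{y,C}$ under $Q_C$ for every $(y,C)\in D$.
\end{theorem}

The proof is given in Section \ref{app1}, and we outline it here. If $T_n$ oscillated on small balls, a vanishing perturbation of the data could change its limit. This forces almost sure continuity, and (K1) and (K2) follow. For the converse we note that one Brownian bridge contains infinitely many independent copies of itself, each a continuous function of the path. From these copies we produce a bit whose success probability is a prescribed function of $(y,C)$. We then generate the output bit by bit, in a code that can be decoded continuously.

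\subsection{Self-normalized versions of oracle procedures}\label{sec23}

\begin{theorem}\label{transfer}
Let $t:\Yc\times\Cc\to\Ac$ be measurable and, for every $\vartheta$, continuous at $(y,C_\vartheta)$ for $\Lambda_\vartheta$-almost all $y$. Let $\pi$ be a law on $\Ac$ with full support and let $\eps\in(0,1)$. There is a self-normalized statistic $\hat T_n=T(Y_n,b_n)$ such that \eqref{IP} implies
\begin{gather}
\hat T_n\weak(1-\eps)\,\mathrm{Law}\{t(Y,C_\vartheta)\}+\eps\pi,\qquad Y\sim\Lambda_\vartheta,\label{mix}\\
\liminf_{n\to\infty}\Prob\big\{d\big(\hat T_n,t(Y_n,C_\vartheta)\big)<\delta\big\}\ge1-\eps\qquad\text{for every }\delta>0.\label{agree}
\end{gather}
\end{theorem}

The choice $t(y,C)=C$ extends Proposition \ref{basic} to Banach spaces. The more important choice is an oracle $p$-value $t$, with $\pi$ uniform on $[0,1]$. Then $\hat T_n$ is asymptotically uniform at every parameter at which the oracle $p$-value is uniform, and it is conservative wherever the oracle is. If the oracle $p$-value has no atom at $\alpha$ and the oracle test has rejection probability $\beta(\vartheta)$, then
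\begin{equation}\label{power}
\lim_{n\to\infty}\Prob(\hat T_n\le\alpha)=(1-\eps)\beta(\vartheta)+\eps\alpha .
\end{equation}

\begin{remark}\label{eps0}
The value $\eps=0$ is not possible in general. Take $\Ec=\R$ in the leading example, with $C=\tau^2$. All laws $P_\vartheta$ have full support. If $T$ takes a value in an open set at one continuity point, it therefore lies in this set with positive probability under every $\vartheta$. By Theorem \ref{main}, no universal sequence estimates $\tau$ consistently, as found by M\"uller (2007).

Nor can a universal test have the power function of the oracle test $\ind\{y>z\tau\}$, $z>0$. By the Neyman--Pearson lemma, $T$ would equal this indicator almost surely, for each $\tau$. Taking $\tau=1$, we would get $T>1/2$ on a non-empty open subset of $\{z<y<2z\}$. This is impossible for $\tau=2$.
\end{remark}

\begin{remark}
The constant $\eps$ does not depend on the sample size or on the dependence, and \eqref{mix} accounts for it exactly. It is comparable to the measure $\nu$ in the normalizer of Dette et al.\ (2020). The functional $T$ is obtained from an infinite recursion and is not offered as an algorithm. The theorem shows that a non-pivotal limit is a feature of the chosen normalizer and not of the testing problem.
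\end{remark}

\section{An optimal normalizer}\label{sec3}

For real-valued data we now determine how fast exact recovery can take effect. Let $\Bb$ be a standard Brownian bridge and let $\|\cdot\|_2$ be the norm of $L^2([0,1])$. For $x\in L^2([0,1])$ put $\xi_j(x)=\sqrt2\,\pi j\int_0^1x(\lambda)\sin(\pi j\lambda)\,d\lambda$. Then $\|x\|_2^2=\sum_j\xi_j(x)^2/(\pi j)^2$, and the variables $\xi_j(\Bb)$ are independent standard normal. For $\gamma>0$ define the norm
\begin{equation}\label{V}
V_\gamma(x)=\Big(\frac{\sum_{j\ge1}w_j\xi_j(x)^2}{\sum_{j\ge1}w_j}\Big)^{1/2},\qquad w_j=w_j(\gamma)=\frac{\gamma^2}{\gamma^2+\pi^2j^2}.
\end{equation}
As $\gamma\to0$ it tends to the classical normalizer $\sqrt6\,\|x\|_2$. For large $\gamma$ the weights are those of an exponential kernel. Related weights appear in M\"uller (2007) and Phillips et al.\ (2007).

Fix $\eps\in(0,1)$. For $i\ge1$ let
\[
\gamma_i=\exp\Big\{\frac{i}{\log(i+e)}\Big\},\qquad \eps_i=\frac{\eps}{\log_2(i+1)}-\frac{\eps}{\log_2(i+2)},
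\]
so that $\sum_i\eps_i=\eps$. Let $a_i$ be the $(1-\eps_i)$-quantile of $|\log V_{\gamma_i}(\Bb)|$. For $x\ne0$ let $\Pi_i$ now denote the projection onto the interval $I_i(x)$ with center $\log V_{\gamma_i}(x)$ and radius $a_i$. We define $\hat\tau(0)=0$ and
\begin{equation}\label{tauhat}
\log\hat\tau(x)=\lim_{m\to\infty}\Pi_1\circ\dots\circ\Pi_{m-1}\big(\log V_{\gamma_m}(x)\big).
\end{equation}

We say that a real-valued triangular array has \emph{scale} $\tau_n>0$ and \emph{accuracy} $\rho_n\to0$ if, for each $n$, its CUSUM process can be coupled with $\Bb$ in such a way that
\begin{equation}\label{acc}
\Prob\big(\|b_n/\tau_n-\Bb\|_2>\rho_n\big)\to0 .
\end{equation}
A coupling in the supremum norm is sufficient for this. Put $\omega(\rho)=\rho^{1/2}(\log\log1/\rho)^{1/4}$.

\begin{theorem}\label{rate}
(a) The functional $\hat\tau$ is continuous on $L^2([0,1])$. It satisfies $\hat\tau(sx)=|s|\hat\tau(x)$ and $\Prob(\hat\tau(\Bb)=1)\ge1-\eps$. For every array with \eqref{acc} and every $c>2$,
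\[
\liminf_{n\to\infty}\Prob\big(|\log\{\hat\tau(b_n)/\tau_n\}|\le c\,\omega(\rho_n)\big)\ge1-\eps .
\]
(b) Let $0<c<2$ and let $\tilde\tau_n$ be any sequence of positive functions of the sample. There is a centered Gaussian array, not necessarily stationary, that satisfies \eqref{acc} with some $\tau_n\to1$ and $\rho_n\to0$ and for which
\[
\limsup_{n\to\infty}\Prob\big(|\log(\tilde\tau_n/\tau_n)|\le c\,\omega(\rho_n)\big)\le1/2 .
\]
\end{theorem}

Thus a single functional, which uses neither $n$ nor $\rho_n$, attains the optimal adaptive rate and constant. Part (b) includes all data-driven bandwidth rules. It also shows the price of exact recovery. The classical normalizer is within $O(\rho_n)$ of its random limit, whereas a normalizer that finds $\tau_n$ cannot in general be closer than $\omega(\rho_n)$.

\section{Relevant hypotheses for mean functions}\label{sec4}

In this section $\Ec=L^2([0,1])$, and the errors $\eta_i$ satisfy the following assumption.
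\begin{itemize}
\item[(A)] The polygon $\Gamma_n$ with $\Gamma_n(j/n)=n^{-1/2}\sum_{i\le j}\eta_i$ converges weakly, in the supremum norm, to a Brownian motion $\Gamma$ with covariance $C\in\Cc$.
\end{itemize}
By Theorem 1.1 of Berkes et al.\ (2013), this convergence holds under the conditions (A2)--(A4) of Dette et al.\ (2020).

\subsection{One sample problem}

Let $X_i=\mu_n+\eta_i$. For $\Delta>0$ we reject the null hypothesis in \eqref{rel} if
\begin{equation}\label{test}
\|\bar X_n\|^2>\Delta+n^{-1/2}\,q\;\hat\tau\big(2\langle\bar X_n,b_n(\cdot)\rangle\big).
\end{equation}
Here $q$ is the $(1-\alpha)$-quantile of $Z/\hat\tau(\Bb)$, and $Z$ is standard normal and independent of $\Bb$. We write $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{one}
Assume (A), $\Delta>0$ and $\eps<\alpha$. Let $\mu_n\to\mu$, $\sqrt n(\|\mu_n\|^2-\Delta)\to h\in[-\infty,\infty]$ and $\tau^2=4\langle\mu,C\mu\rangle>0$. Then the rejection probability of \eqref{test} converges. The limit is $0$ if $h=-\infty$, $\alpha$ if $h=0$ and $1$ if $h=\infty$. It is increasing in $h$ and at least
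\[
(1-\eps)\,\Phi\big(h/\tau-\Phi^{-1}(1-\alpha+\eps)\big).
\]
\end{theorem}

\begin{remark}
For $\Delta=0$ take $Y_n=\sqrt n\,\bar X_n$ and $t(y,C)=\Prob(\|G_C\|\ge\|y\|)$, where $G_C\sim\mathcal N(0,C)$. This oracle $p$-value is continuous, since $\|G_C\|$ has no atoms. Theorem \ref{transfer} gives a self-normalized $p$-value that is asymptotically uniform for $\mu_n=0$ and satisfies \eqref{agree} whenever $\sqrt n\mu_n$ converges. The same holds for the supremum norm if (A) holds in $C([0,1])$. For this simple null hypothesis, exactness alone is also available from randomization tests. The new feature is the agreement with the oracle.
\end{remark}

\subsection{Multiple change points}

Let $0=\theta_0<\theta_1<\dots<\theta_{K+1}=1$, with $K$ known, and let $X_i=\mu_{n,j}+\eta_i$ for $n\theta_{j-1}<i\le n\theta_j$. With $\delta_{n,j}=\mu_{n,j+1}-\mu_{n,j}$ and $\Delta>0$ we test
\begin{equation}\label{max}
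H_0:\max_{1\le j\le K}\|\delta_{n,j}\|^2\le\Delta .
\end{equation}
Put $l_j=\theta_j-\theta_{j-1}$ and assume the following.
\begin{itemize}
\item[(B1)] The means converge, $\delta_{n,j}\to\delta_j$ with $\langle\delta_j,C\delta_j\rangle>0$, and $\sqrt n(\|\delta_{n,j}\|^2-\Delta)\to h_j\in[-\infty,\infty]$.
\item[(B2)] There are estimators with $\hat\theta_j=\theta_j+o_\Prob(n^{-1/2})$.
\end{itemize}
Condition (B2) is also imposed by Dette et al.\ (2020). Let $\hat\delta_j$ be the differences of the sample means of consecutive estimated segments, and let $y_{n,j}=\sqrt n(\|\hat\delta_j\|^2-\Delta)$. The asymptotic covariance matrix $\Sigma$ of these statistics is tridiagonal, with
\begin{equation}\label{Sigma}
\Sigma_{jj}=4\langle\delta_j,C\delta_j\rangle(l_j^{-1}+l_{j+1}^{-1}),\qquad \Sigma_{j,j+1}=-4\langle\delta_j,C\delta_{j+1}\rangle\, l_{j+1}^{-1}.
\end{equation}
The oracle test uses their joint distribution through the $p$-value
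\begin{equation}\label{pmax}
t=\Prob\Big(\max_j\zeta_j/\Sigma_{jj}^{1/2}\ge\max_jy_j/\Sigma_{jj}^{1/2}\Big),\qquad\zeta\sim\mathcal N(0,\Sigma).
\end{equation}
Let $\beta$ be the probability that $t\le\alpha$ when $y\sim\mathcal N(h,\Sigma)$.

\begin{theorem}\label{cp}
For each $\eps\in(0,1)$ there is a self-normalized $p$-value $\hat p_n$ such that, under (A), (B1) and (B2),
\[
\lim_{n\to\infty}\Prob(\hat p_n\le\alpha)=(1-\eps)\beta+\eps\alpha\qquad\text{for all }\alpha\in(0,1).
\]
The limit is at most $\alpha$ under \eqref{max}, and it equals $\alpha$ if $h_1=\dots=h_K=0$.
\end{theorem}

One may in addition reject if $\max_j\|\hat\delta_j\|^2>\Delta(1+n^{-1/4})$. This gives consistency against fixed alternatives and does not change the limit if all $h_j<\infty$.

\begin{remark}
Exactness on the whole boundary of \eqref{max} is also possible, by starting from the conditional test of Andrews et al.\ (2023). Let $z_j=y_j/\Sigma_{jj}^{1/2}$, let $\kappa_{ij}$ be the correlations, and put $v_j=\max_{i\ne j}(z_i-\kappa_{ij}z_j)/(1-\kappa_{ij})$. Note that $|\kappa_{ij}|<1$ by \eqref{Sigma}. The oracle $p$-value is $\{1-\Phi(z_J)\}/\{1-\Phi(v_J)\}$, where $J$ maximizes $z_j$. Suppose that the means are fixed and $\max_j\|\delta_j\|^2=\Delta$, so that each $h_j$ is $0$ or $-\infty$. If $h_j=0$, then $z_j$ is standard normal and independent of $v_j$, and $\{J=j\}=\{z_j>v_j\}$. Hence this $p$-value is uniform. It is continuous where the maximum is finite and unique, so Theorem \ref{transfer} applies at these parameters.
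\end{remark}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs of the results in Section \ref{sec2}}\label{app1}

\subsubsection{Proof of Proposition \ref{basic}}

Write $F_m=\Pi_1\circ\dots\circ\Pi_{m-1}(R_m)$. Each $F_m$ is continuous in $b$, because the projection onto a ball is jointly continuous in its argument, the center and the radius. Projections are $1$-Lipschitz and $\Pi_m$ takes values within $r_m$ of $R_m$. Thus $\|F_{m'}-F_m\|_{HS}\le r_m$ for $m'>m$, and $F_m$ converges locally uniformly. If $C$ lies in all the balls, then every $\Pi_j$ fixes $C$. In this case $\|F_m-C\|_{HS}\le r_m$, and $\hat C=C$.

Under $Q_C$, with $k=2^j$, the operator $R_j$ has the law of $k^{-1}\sum_{i<k}G_i\otimes G_i$ for independent $G_i\sim\mathcal N(0,C)$. Since $\E\|G_1\otimes G_1-C\|_{HS}^2=(\tr C)^2+\|C\|_{HS}^2$, we get
\[
\E\|R_j-C\|_{HS}^2\le2^{1-j}(\tr C)^2 .
\]
Moreover $2\tr R_1$ has the law of $\|G_1\|^2$, and for $s>0$
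\[
\Prob(\|G_1\|^2\le s\tr C)\le e^{1/2}\,\E\exp\{-\|G_1\|^2/(2s\tr C)\}\le e^{1/2}(1+1/s)^{-1/2}\le(es)^{1/2}.
\]
By Chebyshev's inequality, $C$ lies outside some ball with probability at most $(es)^{1/2}+8(As)^{-2}\sum_j2^{-j/2}$. Choose $s$ small and then $A$ large. The last assertion follows from the portmanteau theorem.\hfill$\Box$

\subsubsection{A technical result}

For $b\in\Bc$ and $i\ge1$ define
\[
b^{(i)}(\lambda)=2^{i/2}\big\{b(2^{-i}(1+\lambda))-(1-\lambda)b(2^{-i})-\lambda b(2^{1-i})\big\}.
\]
The maps $b\mapsto b^{(i)}$ are continuous from $\Bc$ to $\Bc$. Under $Q_C$ the paths $b^{(1)},b^{(2)},\dots$ are independent with law $Q_C$, because they are the rescaled bridges of a Brownian motion over non-overlapping intervals.

We also use that the norm of a non-zero centered Gaussian element of a separable Banach space has no atoms. Indeed, its distribution function vanishes at $0$ and is positive and log-concave, hence continuous, on $(0,\infty)$ [see Bogachev (1998)].

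For $p=(y,C)$ write $P_p=\delta_y\otimes Q_C$. The map $p\mapsto P_p$ is weakly continuous.

\begin{lemma}\label{factory}
Let $D\subset\Yc\times\Cc$ and let $f:D\to[0,1]$ be continuous. Assume that $f$ and $1-f$ satisfy the small ball condition. Then there is a measurable $\varphi:\Xc\to\{0,1\}$ which, for every $p\in D$, is $P_p$-almost surely continuous and satisfies $P_p(\varphi=1)=f(p)$.
\end{lemma}

\noindent\textbf{Proof.} \textbf{Step 1:} We construct an open set $A_1\subset\Xc$ such that, for all $p\in D$,
\begin{equation}\label{A1}
P_p(A_1)\le4f(p),\qquad\text{and}\qquad P_p(A_1)=1\ \text{ if }f(p)\ge1/2 .
\end{equation}
Fix $p_0=(y_0,C_0)\in D$ with $f(p_0)\ge1/2$, and take $c,N,U$ from \eqref{SB}. By continuity we may shrink $N$ and find $s>0$ and continuous functions $u_1,\dots,u_m:\Bc\to[0,1]$ such that
\begin{equation}\label{nbhd}
f(y,C)>1/4\quad\text{if }(y,C)\in D,\ y\in N\text{ and }\max_l|Q_Cu_l-Q_{C_0}u_l|<2s .
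\end{equation}
Let $B_k$ be the open set of all $(y,b)$ with $y\in N$ for which
\[
\max_l\Big|\frac1k\sum_{i=1}^ku_l(b^{(i)})-Q_{C_0}u_l\Big|<s\qquad\text{and}\qquad b^{(i)}\in U\text{ for some }k<i\le2k .
\]
Let $p=(y,C)\in D$ with $f(p)\le1/4$. If $y\notin N$, then $P_p(B_k)=0$. Otherwise \eqref{nbhd} shows that $|Q_Cu_l-Q_{C_0}u_l|\ge2s$ for some $l$. Hoeffding's inequality, the independence of the two requirements and \eqref{SB} then give
\begin{equation}\label{Bk}
P_p(B_k)\le e^{-2ks^2}\,k\,Q_C(U)\le c^{-1}ke^{-2ks^2}f(p).
\end{equation}
On the other hand, by the law of large numbers, $P_p(B_k)\to1$ for all $p$ in
\[
O(p_0)=\big\{(y,C):y\in N,\ \max_l|Q_Cu_l-Q_{C_0}u_l|<s,\ Q_C(U)>0\big\}.
\]
This set contains $p_0$, and it is open because $C\mapsto Q_C(U)$ is lower semicontinuous.

By separability, countably many sets $O(p_1),O(p_2),\dots$ cover $\{p\in D:f(p)\ge1/2\}$. Denote the sets belonging to $p_j$ by $B_{k,j}$. By \eqref{Bk} there is a $k_j$ such that $\sum_{k\ge k_j}P_p(B_{k,j})\le2^{-j}f(p)$ whenever $f(p)\le1/4$. Put $A_1=\bigcup_j\bigcup_{k\ge k_j}B_{k,j}$. The first part of \eqref{A1} follows if $f(p)\le1/4$ and is trivial otherwise. The second part follows from the covering property.

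\smallskip
\textbf{Step 2:} Let $A_0$ be the set obtained in the same way from $1-f$. The open set $A_0\cup A_1$ has probability one under each $P_p$, $p\in D$. Let $d_i(x)$ be the minimum of $1$ and the distance from $x$ to $\Xc\setminus A_i$. Put $g=d_1/(d_0+d_1)$ on $A_0\cup A_1$ and $g=0$ elsewhere. On $A_0\cup A_1$ the function $g$ is continuous, $g\le\ind_{A_1}$ and $1-g\le\ind_{A_0}$. Consequently $G(p)=\int g\,dP_p$ is continuous on $D$, with $G\le4f$ and $1-G\le4(1-f)$.

Define $f_1$ by $f=\frac18G+\frac78f_1$. Then $f_1$ is continuous, $f_1\ge f/2$ and $1-f_1\ge(1-f)/2$. Also $f_1\le8f/7$ and $1-f_1\le8(1-f)/7$. Therefore $f_1$ again satisfies the assumptions of the lemma. Iteration yields functions $g_0=g,g_1,g_2,\dots$ such that
\[
g^*=\sum_{j\ge0}\tfrac18\big(\tfrac78\big)^jg_j\qquad\text{satisfies}\qquad\int g^*dP_p=f(p),\quad p\in D .
\]
The series converges uniformly. Hence $g^*$ takes values in $[0,1]$ and is $P_p$-almost surely continuous for every $p\in D$.

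\smallskip
\textbf{Step 3:} The function $\upsilon(b)=\sum_{i\ge1}2^{-i}\ind\{\|b^{(2i-1)}\|>\|b^{(2i)}\|\}$ is uniformly distributed and almost surely continuous under every $Q_C$, since ties have probability zero. Thus $\varphi(y,b)=\ind\{\upsilon(b^{(2)})<g^*(y,b^{(1)})\}$ has the required properties.\hfill$\Box$

\subsubsection{Proof of Theorem \ref{main}}

The implication (ii)$\Rightarrow$(i) is the continuous mapping theorem.

\medskip\noindent
\textbf{Proof of (i)$\Rightarrow$(iii).} Identify $\Ac$, by a homeomorphism, with a Borel subset of the cube $[0,1]^{\mathbb N}$. Let $\varphi_n$ be one coordinate of $T_n$. There is a number $\beta_\vartheta$ such that $\E\varphi_n(Z_n)\to\beta_\vartheta$ whenever $Z_n\weak P_\vartheta$. Fix a countable base of non-empty open sets of $\Xc$. Pass to a subsequence along which, for every coordinate and every base set $B$, the limits $u(B)=\lim\sup_B\varphi_n$ and $l(B)=\lim\inf_B\varphi_n$ of the suprema and infima over $B$ exist. Put
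\[
\overline\varphi(x)=\inf_{B\ni x}u(B),\qquad\underline\varphi(x)=\sup_{B\ni x}l(B).
\]
These functions are upper and lower semicontinuous, respectively, and all limit points of $\varphi_n(x)$ lie in $[\underline\varphi(x),\overline\varphi(x)]$.

Let $Z\sim P_\vartheta$, and let $B_m(x)$ be the first base set that contains $x$ and has diameter less than $1/m$. Choose points $x_{n,B}\in B$ with $\varphi_n(x_{n,B})\ge\sup_B\varphi_n-1/n$, and set $Z_{n,m}=x_{n,B_m(Z)}$. For fixed $m$, dominated convergence gives
\[
\E\varphi_n(Z_{n,m})\to\E u(B_m(Z))\ge\E\overline\varphi(Z).
\]
Hence $\liminf\E\varphi_n(Z_{n,m_n})\ge\E\overline\varphi(Z)$ if $m_n\to\infty$ slowly enough. We have $Z_{n,m_n}\to Z$, and we may use $Z$ itself outside the subsequence. Universality therefore implies $\beta_\vartheta\ge\E\overline\varphi(Z)$. In the same way $\beta_\vartheta\le\E\underline\varphi(Z)$. It follows that $\underline\varphi=\overline\varphi$ holds $P_\vartheta$-almost surely, for every $\vartheta$. At each point of equality, $\overline\varphi$ is continuous and is the limit of $\varphi_n$.

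Collecting the coordinates, we obtain a map $T$ into the cube which is almost surely continuous and has law $M_\vartheta$ under $P_\vartheta$. Let $D$ be the set of all $p$ such that, $P_p$-almost surely, $T$ is continuous and takes a value in $\Ac$. Let $\Psi_p$ be the law of $T$ under $P_p$. Fubini's theorem and the continuous mapping theorem give (K1) and the formula for $M_\vartheta$.

For (K2), let $O$ be open in the cube and let $\Psi_{y_0,C_0}(O\cap\Ac)>0$. There is a $b_0$ in the support of $Q_{C_0}$ such that $T$ is continuous at $(y_0,b_0)$ and $T(y_0,b_0)\in O$. Then $T\in O$ on an open neighbourhood $N\times U$ of this point. This is \eqref{SB} with $c=1$.

\medskip\noindent
\textbf{Proof of (iii)$\Rightarrow$(ii).} We first describe the code. Let $e_1,e_2,\dots$ be dense in $\Ac$, and enumerate the pairs $(i,m)\in\mathbb N^2$ by $s=1,2,\dots$. For $s=(i,m)$ let $\chi_s:\Ac\to[0,1]$ be continuous, with $\chi_s(a)=1$ if $d(a,e_i)\le2^{-m}$ and $\chi_s(a)=0$ if $d(a,e_i)\ge2^{1-m}$. A point $a$ is encoded by independent bits $\sigma_s$ with success probabilities $\chi_s(a)$.

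To decode a sequence $\sigma$, let $i_m$ be the smallest $i$ for which the bit $(i,m)$ equals one. Call $m$ \emph{regular} if $i_1,\dots,i_m$ exist and $d(e_{i_l},e_{i_{l+1}})\le2^{2-l}$ for all $l<m$. If all $m$ are regular, put $\mathrm{dec}(\sigma)=\lim e_{i_m}$. Otherwise put $\mathrm{dec}(\sigma)=e_{i_m}$ for the largest regular $m$, or $e_1$ if there is none. If $m$ is regular, then $d(\mathrm{dec}(\sigma),e_{i_m})\le2^{3-m}$, and finitely many bits of $\sigma$ determine $i_1,\dots,i_m$. So $\mathrm{dec}$ is continuous at every $\sigma$ for which all $m$ are regular. If $\sigma$ encodes $a$, then almost surely each $i_m$ exists and $d(a,e_{i_m})<2^{1-m}$. In this case all $m$ are regular and $\mathrm{dec}(\sigma)=a$.

If $a\sim\Psi_p$, the code begins with the word $v=(v_1,\dots,v_k)$ with probability
\[
f_v(p)=\int\chi_v\,d\Psi_p,\qquad\chi_v=\prod_{s\le k}\{v_s\chi_s+(1-v_s)(1-\chi_s)\}.
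\]
By (K1), $f_v$ is continuous on $D$. If $f_v(p_0)>0$, then $\Psi_{p_0}(\chi_v>r)>0$ for some $r>0$, and $f_v(p)\ge r\Psi_p(\chi_v>r)$ for all $p$. Thus (K2) implies the small ball condition for $f_v$.

On $D_v=\{f_v>0\}$ the functions $f_{v1}/f_v$ and $f_{v0}/f_v$ are continuous and sum to one. They dominate $f_{v1}$ and $f_{v0}$ and have the same zeros, so they satisfy the small ball condition. Let $\varphi_v$ be given by Lemma \ref{factory} for $f_{v1}/f_v$ on $D_v$. Define recursively
\[
\sigma_s(y,b)=\varphi_{\sigma_1(y,b)\dots\sigma_{s-1}(y,b)}(y,b^{(s)}),\qquad T=\mathrm{dec}\circ\sigma .
\]
Let $p\in D$. By induction and the independence of the $b^{(s)}$, the sequence $\sigma$ begins with $v$ with $P_p$-probability $f_v(p)$. In particular, almost surely only words with $p\in D_v$ occur. Hence $\sigma$ is almost surely continuous and has the law of the code of $a\sim\Psi_p$. Therefore $T$ is $P_p$-almost surely continuous with law $\Psi_p$. Integration with respect to $\Lambda_\vartheta$ completes the proof.\hfill$\Box$

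\subsubsection{Proof of Theorem \ref{transfer}}

Let $D$ be the set of continuity points of $t$, and put $\Psi_p=(1-\eps)\delta_{t(p)}+\eps\pi$. Then (K1) holds. For a non-empty open set $O$ we have $\Psi_p(O)\ge\eps\pi(O)>0$, which is \eqref{SB} with $U=\Bc$. Theorem \ref{main} provides $T$ and gives \eqref{mix}. The pair $(T(y,b),t(y,C_\vartheta))$ is $P_\vartheta$-almost surely continuous, and its components coincide with probability at least $1-\eps$. The continuous mapping and portmanteau theorems yield \eqref{agree}.\hfill$\Box$

\subsection{Proof of Theorem \ref{rate}}

Write $\xi_j=\xi_j(\Bb)$. Comparison with integrals shows that, as $\gamma\to\infty$,
\begin{equation}\label{sums}
\sum_jw_j\sim\gamma/2,\qquad\sum_jw_j^2\sim\gamma/4,\qquad\sum_jw_j(1-w_j)\sim\gamma/4 .
\end{equation}
We also use the identity $\pi^2j^2w_j=\gamma^2(1-w_j)$. It implies
\begin{equation}\label{lip}
V_\gamma(r)\le K_\gamma\|r\|_2,\qquad K_\gamma=\gamma\Big(\sum_jw_j\Big)^{-1/2}\sim(2\gamma)^{1/2}.
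\end{equation}

\noindent\textbf{Proof of (a).} Lemma 1 of Laurent and Massart (2000) states, for weights in $[0,1]$, that $|\sum w_j(\xi_j^2-1)|$ exceeds $2(s\sum w_j^2)^{1/2}+2s$ with probability at most $2e^{-s}$. With $s=\log(2/\eps_i)\sim\log i$ and \eqref{sums} this gives
\begin{equation}\label{ai}
a_i\le(1+o(1))(\log i/\gamma_i)^{1/2}\to0 .
\end{equation}
As in the proof of Proposition \ref{basic}, the limit \eqref{tauhat} is uniform in $x\neq0$, and hence continuous there. Continuity at $0$ follows from $\hat\tau\le e^{a_1}V_{\gamma_1}$. Multiplying $x$ by $s\ne0$ shifts all intervals by $\log|s|$, which proves equivariance. The event $G=\{0\in I_i(\Bb)\text{ for all }i\}$ has probability at least $1-\eps$, and $\hat\tau(\Bb)=1$ on $G$.

Write $b_n/\tau_n=x=\Bb+r$, $\rho=\rho_n$, $\ell=\log\log1/\rho$ and $\omega=\omega(\rho)$. We work on $G\cap\{\|r\|_2\le\rho\}$. Let $m$ be the first index with $\gamma_m\ge\ell^{1/2}/\rho$. Since $\gamma_{i+1}/\gamma_i\to1$, we have $\gamma_m\sim\ell^{1/2}/\rho$ and $\log m\sim\ell$. Together with \eqref{ai} this shows
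\[
\rho\gamma_m^{1/2}\sim\omega,\qquad a_m\le(1+o(1))\omega,\qquad\gamma_m^{-1/2}=o(\omega).
\]
By \eqref{lip}, uniformly in $i\le m$,
\[
V_{\gamma_i}(r)/V_{\gamma_i}(\Bb)\le\rho\,e^{a_i}K_{\gamma_i}\le(\sqrt2+o(1))\,\omega .
\]
As $0\in I_i(\Bb)$, each $I_i(x)$ with $i\le m$ therefore meets $J=[-c\omega,c\omega]$ for large $n$. For these $i$ the projection $\Pi_i$ maps $J$ into itself. It remains to show that $I_m(x)\subset J$, except on an event of probability $o(1)$, since then $\log\hat\tau(x)\in J$.

Let $\gamma=\gamma_m$. By the Cauchy--Schwarz inequality,
\[
|V_\gamma(x)^2-V_\gamma(\Bb)^2|\le\frac{2\rho\gamma\{\sum_jw_j(1-w_j)\xi_j^2\}^{1/2}}{\sum_jw_j}+K_\gamma^2\rho^2=(2+o_\Prob(1))\,\omega ,
\]
where we used \eqref{sums} and Chebyshev's inequality. Also $V_\gamma(\Bb)^2=1+O_\Prob(\gamma^{-1/2})=1+o_\Prob(\omega)$. Hence $|\log V_\gamma(x)|+a_m\le(2+o_\Prob(1))\omega$. Since $c>2$, this proves (a).

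\medskip\noindent
\textbf{Proof of (b).} We average over many scales, as in the lower bound of Spokoiny (1996). Fix $c<c'<2$. In this part, for $i\ge3$, let
\[
g_i=i^i,\qquad k_i=\lfloor g_i\log i\rfloor,\qquad\varrho_i=(\log i)^{1/2}/g_i,\qquad s_i=c'(\log i/g_i)^{1/2}.
\]
Then $s_i\sim c'\omega(\varrho_i)$. Put $v_{ij}=w_j(g_i)\ind\{j\le k_i\}$, and let $x_i$ be the path with $\xi_j(x_i)=e^{s_iv_{ij}}\xi_j$. It differs from $\Bb$ by a sine polynomial.

\smallskip
\textbf{Step 1:} The path $x_i$ is close to a bridge with scale $e^{s_i}$. Indeed,
\[
\|e^{-s_i}x_i-\Bb\|_2^2\le s_i^2\sum_j\beta_j\xi_j^2,\qquad\beta_j=(1-v_{ij})^2/(\pi j)^2 .
\]
For $j\le k_i$ we have $\beta_j=w_j(1-w_j)/g_i^2$, and $\sum_{j>k_i}\beta_j=o(1/g_i)$. Thus $\sum_j\beta_j\le(1+o(1))/(4g_i)$ and $\max_j\beta_j\le g_i^{-2}$. Chebyshev's inequality gives, as $i\to\infty$,
\begin{equation}\label{close}
\|e^{-s_i}x_i-\Bb\|_2\le(1+o_\Prob(1))\frac{s_i}{2g_i^{1/2}}=(c'/2+o_\Prob(1))\varrho_i .
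\end{equation}

\textbf{Step 2:} We show that, in total variation,
\begin{equation}\label{tv}
\frac1M\sum_{i=M+1}^{2M}\mathrm{Law}(x_i)\to\mathrm{Law}(\Bb)\qquad(M\to\infty).
\end{equation}
Replace $v_{ij}$ by $0$ for $j\le k_{i-1}$. The Kullback--Leibler divergence between the original and the modified law is $O(s_i^2k_{i-1})=O(\log^2i/i)$, so by Pinsker's inequality this does not affect \eqref{tv}. The likelihood ratios $L_i$ of the modified laws with respect to $\mathrm{Law}(\Bb)$ depend on disjoint sets of coefficients. They are therefore independent, with mean one.

Choose $p\in(1,2]$ with $pc'^2<4$. For small $u$, the $p$th moment of the likelihood ratio of $\mathcal N(0,e^{2u})$ with respect to $\mathcal N(0,1)$ is
\[
e^{-pu}\{1-p(1-e^{-2u})\}^{-1/2}=\exp\{p(p-1)u^2+O(u^3)\}.
\]
With \eqref{sums} we obtain $\log\E L_i^p\le\{p(p-1)c'^2/4+o(1)\}\log i$. For independent centered variables, the inequality of von Bahr and Esseen (1965) bounds the $p$th absolute moment of the sum by twice the sum of the $p$th absolute moments. Hence
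\[
\E\Big|\frac1M\sum_{i=M+1}^{2M}(L_i-1)\Big|^p\le\frac4{M^p}\sum_{i=M+1}^{2M}\E L_i^p\le M^{(p-1)(pc'^2/4-1)+o(1)}\to0,
\]
which proves \eqref{tv}.

\smallskip
\textbf{Step 3:} Put $x_0=\Bb$, $s_0=0$ and $\varrho_0=n^{-1/4}$. Let $Z$ be standard normal and independent of $\Bb$, and let $P_{n,i}$ be the law of the Gaussian sample
\[
X_j=\sqrt n\,\{x_i(j/n)-x_i((j-1)/n)\}+e^{s_i}Z/\sqrt n,\qquad j=1,\dots,n .
\]
Its CUSUM process is the polygonal interpolation of $x_i$. The $L^2$-error of interpolation is $O_\Prob(n^{-1/2})$ for each fixed $i$. Let $M=M_n\to\infty$ so slowly that, uniformly in $M<i\le2M$, this error is $o_\Prob(\varrho_i)$ and $\omega(n^{-1/4})=o(s_i)$. By \eqref{close}, any choice of $i_n\in\{0,M+1,\dots,2M\}$ then defines an array that satisfies \eqref{acc} with $\tau_n=e^{s_{i_n}}$ and $\rho_n=\varrho_{i_n}$.

Let $E_i=\{|\log\tilde\tau_n-s_i|\le c\,\omega(\varrho_i)\}$. Since $c<c'$, the event $E_0$ is disjoint from $E_{M+1},\dots,E_{2M}$ for large $n$. The law of $e^{s_i}Z$ tends to that of $Z$ in total variation, and so \eqref{tv} yields
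\[
P_{n,0}(E_0)+\frac1M\sum_{i=M+1}^{2M}P_{n,i}(E_i)\le P_{n,0}(E_0)+\frac1M\sum_{i=M+1}^{2M}P_{n,i}(E_0^c)\le1+o(1).
\]
We can therefore choose $i_n$ with $P_{n,i_n}(E_{i_n})\le1/2+o(1)$.\hfill$\Box$

\subsection{Proofs of the results in Section \ref{sec4}}

\subsubsection{Proof of Theorem \ref{one}}

We have $\sqrt n(\|\bar X_n\|^2-\|\mu_n\|^2)=2\langle\mu,\Gamma_n(1)\rangle+o_\Prob(1)$ and $b_n(\lambda)=\Gamma_n(\lambda)-\lambda\Gamma_n(1)$. By (A) and the continuity and equivariance of $\hat\tau$,
\[
\Big(\sqrt n(\|\bar X_n\|^2-\Delta),\ \hat\tau\big(2\langle\bar X_n,b_n(\cdot)\rangle\big)\Big)\weak\big(h+\tau Z,\ \tau\hat\tau(\Bb)\big).
\]
The rejection probability thus tends to $\E\,\Phi(h/\tau-q\hat\tau(\Bb))$. This is increasing in $h$ and takes the three stated values. From $\Prob(\hat\tau(\Bb)=1)\ge1-\eps$ we get $q\le\Phi^{-1}(1-\alpha+\eps)$, and then the lower bound.\hfill$\Box$

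\subsubsection{Proof of Theorem \ref{cp}}

Let $Y_n=((y_{n,j})_j,(\hat\delta_j)_j,(\hat\theta_j)_j)$, which takes values in $[-\infty,\infty]^K\times\Ec^K\times[0,1]^K$. Let $b_n$ be the CUSUM process of the first estimated segment. By (B2), only $o_\Prob(\sqrt n)$ observations are assigned to a wrong segment. Their means contribute $o_\Prob(1)$ to the normalized partial sums, and so do their errors, by the asymptotic equicontinuity of $\Gamma_n$.

It follows that the centered segment means, multiplied by $\sqrt n$, converge to $\{\Gamma(\theta_j)-\Gamma(\theta_{j-1})\}/l_j$. Jointly with them, $b_n$ converges to $l_1^{-1/2}\{\Gamma(\lambda l_1)-\lambda\Gamma(l_1)\}$. This process has law $Q_C$ and is independent of these increments. Hence \eqref{IP} holds, and the limit of $Y_n$ is $(h+\zeta,(\delta_j)_j,(\theta_j)_j)$ with $\zeta\sim\mathcal N(0,\Sigma)$.

Through \eqref{Sigma}, the $p$-value \eqref{pmax} is a function on $\Yc\times\Cc$. It is continuous on the open set where all $l_j$ and $\Sigma_{jj}$ are positive, because a maximum of standard normal variables has no atoms. We set it equal to one elsewhere. Its limit law has no atom in $(0,1)$, so Theorem \ref{transfer} and \eqref{power} give the stated limit. Finally, $\beta$ is increasing in each $h_j$ and equals $\alpha$ at $h=0$.\hfill$\Box$

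\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Andrews, I., Roth, J. and Pakes, A. (2023). Inference for linear conditional moment inequalities. \emph{Rev. Econ. Stud.} 90, 2763--2791.
\item Bastian, P. (2026). Selfnormalization for relevant inference with supremum-type statistics. arXiv:2607.27818.
\item Berkes, I., Horv\'ath, L. and Rice, G. (2013). Weak invariance principles for sums of dependent random functions. \emph{Stochastic Process. Appl.} 123, 385--403.
\item Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\item Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.
\item Darling, D. A. and Robbins, H. (1967). Confidence sequences for mean, variance, and median. \emph{Proc. Natl. Acad. Sci. USA} 58, 66--68.
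\item Dette, H., Kokot, K. and Volgushev, S. (2020). Testing relevant hypotheses in functional time series via self-normalization. \emph{J. R. Stat. Soc. B} 82, 629--660. arXiv:1809.06092.
\item Genin, K. and Kelly, K. T. (2017). The topology of statistical verifiability. \emph{Proceedings of TARK 2017}, 236--250.
\item Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6, 135--170.
\item Heinrichs, F. and Mies, F. (2026). Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.
\item Horv\'ath, L. and Kokoszka, P. (2012). \emph{Inference for Functional Data with Applications}. Springer.
\item Horv\'ath, L., Kokoszka, P. and Reeder, R. (2013). Estimation of the mean of functional time series and a two-sample problem. \emph{J. R. Stat. Soc. B} 75, 103--122.
\item Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.
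\item Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4, 213--219.
\item Kiefer, N. M., Vogelsang, T. J. and Bunzel, H. (2000). Simple robust testing of regression hypotheses. \emph{Econometrica} 68, 695--714.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item Lobato, I. N. (2001). Testing that a dependent process is uncorrelated. \emph{J. Amer. Statist. Assoc.} 96, 1066--1076.
\item M\"uller, U. K. (2007). A theory of robust long-run variance estimation. \emph{J. Econometrics} 141, 1331--1352.
\item M\"uller, U. K. (2011). Efficient tests under a weak convergence assumption. \emph{Econometrica} 79, 395--435.
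\item Paes Leme, R. and Schneider, J. (2023). Multiparameter Bernoulli factories. \emph{Ann. Appl. Probab.} 33, 3987--4007.
\item Phillips, P. C. B., Sun, Y. and Jin, S. (2007). Long run variance estimation and robust regression testing using sharp origin kernels with no truncation. \emph{J. Statist. Plann. Inference} 137, 985--1023.
\item Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. \emph{J. R. Stat. Soc. B} 72, 343--366.
\item Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24, 2477--2498.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
\item Zhang, Y. and Shao, X. (2026). Hypothesis testing for a functional parameter via self-normalization. arXiv:2606.00887.
\end{list}
\end{small}

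\end{document}
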